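# Inverse Moments of Subsets and Decoding of Random Errors for Arbitrary Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse vector with i.i.d. centered sub-Gaussian amplitudes of bounded density is measured by an arbitrary matrix in white Gaussian noise. We bound the minimum mean-square error with unknown support in terms of $\Delta$, the error of the linear decoder that knows the support, computed after the support is enlarged by a small random fraction $q$. The bound is $C\Delta\log(e/\Delta)$ for complex signals, $C\Delta$ for amplitudes bounded away from zero, and $C\sqrt\Delta\log(e/\Delta)$ for real signals with Bernoulli support. The constants depend on $q$ and on the signal model, but not on the matrix or its size. It follows that, with Bernoulli locations and optimal decoding, every sequence of analog codes has the same threshold for such errors as for erasures. The noise amplification is also the same, provided that the amplitudes are bounded away from zero and the subset spectra converge, with a finite inverse moment at a slightly larger density.

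## I. Bounding the decoding error by moments of subsets

Let $F$ be any $m\times n$ matrix over $\mathbb F\in\{\mathbb R,\mathbb C\}$, and let $d=\dim_{\mathbb R}\mathbb F$. For $A\subset[n]$, the columns indexed by $A$ form the subframe $F_A$, with Gram matrix $G_A=F_A^*F_A$. We observe

$$Y=FX+Z,\qquad X=P\xi, \tag{1}$$

where $P,\xi,Z$ are independent and satisfy:

- **(a)** $P$ is the diagonal indicator matrix of a random set $K\subset[n]$. The law of $K$ is arbitrary unless stated otherwise.
- **(b)** The amplitudes $\xi_j\in\mathbb F$ are i.i.d. with mean zero and unit variance. For some $b\ge2$, their density on $\mathbb F$ is at most $b$, and $Ee^{2\operatorname{Re}(\bar z\xi_j)}\le e^{b|z|^2}$ for all $z\in\mathbb C$.
- **(c)** $Z$ is standard Gaussian in $\mathbb F^m$, with $E|Z_i|^2=1$.

A noise level $\sigma$ is modeled by replacing $F$ with $F/\sigma$. Model (1) describes compressed sensing, and also error correction by an analog code. In the latter case $X$ is the impulse noise and $Y$ is the whitened syndrome. The impulses are erasures if the decoder knows $K$, and errors otherwise.

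The optimal mean-square error and support error rate with unknown $K$ are

$$D=\frac1nE\|X-E[X|Y]\|^2,\qquad P_e=\min_{\hat K}\frac1nE|\hat K(Y)\triangle K| .$$

Let $R$ be an independent Bernoulli($q$) subset of $[n]$, and define the regularized inverse moments

$$\Delta_r(q)=\frac1nE\operatorname{tr}(I+G_{K\cup R})^{-r},\qquad r=1,2 . \tag{2}$$

Note that $\Delta_1(0)$ is the error of the best linear decoder that knows $K$. For Gaussian amplitudes that decoder is optimal, so $D\ge\Delta_1(0)$. If $K$ is Bernoulli($p$), then $\Delta_1(q)$ is the same erasure error at density $p'=p+q-pq$.

Our main result is a bound in the opposite direction.

**Theorem 1.** *Assume (a)–(c), fix $0<q<1$, and write $\Delta_r=\Delta_r(q)$. The following hold for every matrix $F$ of every size.*

*(i) If $\mathbb F=\mathbb C$, then*
$$D+P_e\le C\Delta_1\log(e/\Delta_1),\qquad C=C(q,b).$$

*(ii) Over either field, if $|\xi_j|\ge a>0$ almost surely, then*
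$$D\le C\Delta_1,\qquad P_e\le C\Delta_2,\qquad C=C(q,b,a).$$

*(iii) If $\mathbb F=\mathbb R$ and $K$ is Bernoulli($p$) with $0<p<1$, then*
$$D+P_e\le C\sqrt{\Delta_1}\,\log(e/\Delta_1),\qquad C=C(q,b,p).$$

Spectra of random subframes determine the performance of a frame under erasures [1]. For equiangular tight frames (ETFs), their moments were computed in [2] at aspect ratio $1/2$, given by a recursion for all aspect ratios in [3], and identified with the MANOVA moments in [4]. Theorem 1 shows that these spectra also control errors at unknown locations, whether or not the frame is tight or incoherent.

Earlier results on unknown supports need more structure. Worst-case recovery of $k$ errors requires control of all subsets of size $2k$ [5]. For random signals, Wu and Verdú [6] obtained the optimal threshold and the weak-noise error for i.i.d. Gaussian matrices. Tulino et al. [7] treated unitarily invariant matrices by the replica method. Chen et al. [8] proved the Gaussian basis-pursuit threshold for matrices with a flat row-space projection, including ETFs. Their decoder is efficient, but its threshold lies below the erasure threshold. Over finite fields, the closest statements are that random errors over large alphabets can be corrected almost up to the minimum distance [9], and that erasure performance of binary linear codes yields correction of a smaller fraction of errors [10]. We know of no earlier comparison of this kind that holds for every real or complex matrix and loses arbitrarily little in density.

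Two examples show which features of the theorem are necessary.

- Take $F=I/\sigma$, Bernoulli support and Gaussian amplitudes. Then $\Delta_1\asymp\sigma^2$. The optimal test thresholds $|X_j+\sigma Z_j|$ at order $\sigma\sqrt{\log(1/\sigma)}$, so $P_e\asymp(\sigma^2\log(1/\sigma))^{d/2}$. Thus, for $P_e$, the bound in (i) is sharp up to the constant and the exponent in (iii) is sharp.
- Take $F=(1\;\,1)/\sigma$ and let $K$ be a uniform singleton. Then $\Delta_1(0)\to0$ as $\sigma\to0$, while $P_e=1/2$. So $q$ cannot be set to zero in (i) or (ii).

We do not know whether the bound $D\le C\Delta_1$ of (ii) holds for all amplitudes satisfying (b). We make no claim about discrete amplitudes or efficient decoding.

The proof hides the true support and a competing support inside one random superset. The device of hiding a set in a random set comes from the spread lemma [11] and its coding proof [12]. Here the superset has three properties: it contains both supports, it carries little information about the amplitudes and the noise, and it gains fewer near-null directions than there are support errors. If the support errors were numerous, the amplitudes would have to satisfy more approximate equations than that small amount of information allows.

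### A. A common superset

Write $W=(X,Z)$. Logarithms are natural, and $C$ may change from line to line. We use the Donsker–Varadhan inequality

$$E_{\mathbb P}\,g\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}\,e^g .$$

In particular, let $\Theta$ be jointly distributed with $(K,W)$. If $E[e^{g(K,\theta,W)}\mid K]\le1$ for each fixed value $\theta$ compatible with $K$, then

$$Eg(K,\Theta,W)\le I(W;\Theta\mid K). \tag{3}$$

This way of controlling a data-dependent choice appears in [13]. It implies that every matrix $M=M(K,\Theta)$ with $\|M\|\le1$ satisfies

$$E\|MW\|^2\le2b\left(E\|M\|_F^2+I(W;\Theta\mid K)\right). \tag{4}$$

Indeed, for a standard complex Gaussian vector $g$ we have $e^{\|x\|^2}=E_ge^{2\operatorname{Re}\langle g,x\rangle}$. For fixed $M$, (b) and (c) therefore give

$$E\big[e^{\|MW\|^2/(2b)}\mid K\big]\le E_ge^{\|M^*g\|^2/2}=\det(I-MM^*/2)^{-1}\le e^{\|M\|_F^2},$$

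and (3) applies.

We also use Cauchy interlacing. For every non-increasing $\psi\ge0$ on $[0,\infty)$,

$$0\le\operatorname{tr}\psi(G_{A\cup\{j\}})-\operatorname{tr}\psi(G_A)\le\psi(0). \tag{5}$$

Let $(K',X',Z')$ be a conditionally independent copy of $(K,X,Z)$ given $Y$, and let $R$ be independent of both. Set

$$S=K\setminus K',\quad T=K'\setminus K,\quad t=E|S|=E|T|,\quad A=K\cup K'\cup R,\quad u=X-X' .$$

Exchanging the two copies preserves the joint law and the set $A$. The vector $u$ is supported on $A$, and

$$Fu=Z'-Z,\qquad u_S=X_S,\qquad E\|u\|^2=2nD,\qquad nP_e\le2t. \tag{6}$$

The last inequality holds because $K'$ is a randomized estimate of $K$ from $Y$.

**Lemma 1.** *We have $I(W;A\mid K)\le t\log(1/q)$. Moreover, for every non-increasing $\psi\ge0$,*

$$E\operatorname{tr}\psi(G_A)\le E\operatorname{tr}\psi(G_{K\cup R})+(1-q)\,t\,\psi(0). \tag{7}$$

*Proof.* Given both copies, $A$ has the law of $K\cup R$ conditioned to contain $T$. Its divergence from the unconditioned law of $K\cup R$ is $|T|\log(1/q)$. That reference law depends only on $K$, so the average divergence bounds the conditional mutual information. For (7), apply (5) to the indices in $T\setminus R$, whose expected number is $(1-q)t$. ∎

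Let $\Sigma_A$ be $(I+G_A)^{-1}$, padded with zeros to size $n\times n$, and let $\hat X_A=\Sigma_AF^*Y$. Since $A\supset K$,

$$\hat X_A-X=M_AW,\qquad M_A=\Sigma_A[-I\;\;F^*],\qquad M_AM_A^*=\Sigma_A. \tag{8}$$

By (4) and Lemma 1, $E\|\hat X_A-X\|^2\le C(n\Delta_1+t)$. By symmetry, the same estimate $\hat X_A$ is equally close to $X'$. Hence

$$2nD=E\|u\|^2\le C(n\Delta_1+t). \tag{9}$$

It remains to bound $t$, and we may assume $t>0$. Put $L=\log(en/t)\ge1$. Subadditivity and concavity of entropy give $H(S),H(T)\le tL$.

### B. Proof of (i)

We may assume $t\ge n\Delta_1$, since otherwise (6) and (9) suffice. Let $B=(I+G_A/L)^{-1}$, and regard $u$ as a vector in $\mathbb C^A$. By (6),

$$u=Bu+BF_A^*(Z'-Z)/L .$$

Put $M_1=B_{SS}^{-1/2}B_{SA}$ and $M_2=M_1F_A^*/\sqrt L$. Then $M_1M_1^*+M_2M_2^*=I$, so both matrices are contractions with $|S|$ rows. Also,

$$B_{SS}^{-1/2}X_S=M_1u+M_2(Z'-Z)/\sqrt L .$$

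The matrix $M_2$ depends only on $(A,S)$, and

$$I(W;A,S\mid K)\le t\log(1/q)+H(S)\le CtL .$$

The same information bound holds with $(K',W')$ in place of $(K,W)$. Thus (4) gives $E\|M_2Z\|^2+E\|M_2Z'\|^2\le CtL$. Together with (9), this yields

$$E\,X_S^*B_{SS}^{-1}X_S\le C_1t,\qquad C_1=C_1(q,b). \tag{10}$$

For $\beta>0$, define

$$\Psi=\sum_{J\subset K}\Big(\frac{\beta}{\pi b}\Big)^{|J|}\exp\big(-X_J^*B_{JJ}^{-1}X_J\big).$$

Fix $K\subset A$ and average over independent amplitudes. The density bound and the complex Gaussian integral show that the term indexed by $J$ has mean at most $\beta^{|J|}\det B_{JJ}$. The mean of $\Psi$ is therefore at most

$$\sum_{J\subset A}\beta^{|J|}\det B_{JJ}=\det(I+\beta B).$$

Apply (3) with $\Theta=A$ and $g=\log\Psi-\log\det(I+\beta B)$. Keeping only the term $J=S$ in $\Psi$ and using (10), we obtain

$$t\log\frac{\beta}{\pi b}-C_1t\le E\log\det(I+\beta B)+t\log(1/q).$$

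Now use (7) with

$$\psi(x)=\log\Big(1+\frac{\beta}{1+x/L}\Big)\le\frac{\beta L}{1+x}.$$

It gives

$$t\Big[\log\frac{\beta}{\pi b}-(1-q)\log(1+\beta)-C_1-\log(1/q)\Big]\le\beta Ln\Delta_1 .$$

The bracket grows like $q\log\beta$. Choose $\beta=\beta(q,b)$ so that it is at least $1$. Since $L\le\log(e/\Delta_1)$, we get $t/n\le\beta\Delta_1\log(e/\Delta_1)$. Now (6) and (9) prove (i). ∎

### C. Proof of (ii)

We will first choose $\kappa=\kappa(q)\ge6$, and then a small $\rho\le\min(1,a/2)$. Constants are independent of $\rho$ until the last step. Let $\lambda=\kappa^2/\rho^2$, and suppose that

$$8\lambda^2n\Delta_2\le qt. \tag{11}$$

We show that this is impossible.

The function $\psi(x)=\min(1,\lambda^2/x^2)$ is at most $4\lambda^2/(1+x)^2$. By (7) and (11),

$$E\operatorname{tr}\psi(G_A)\le(1-q/2)t .$$

Let $V$ be the span of the eigenvectors of $G_A$ with eigenvalue below $\lambda$, and let $\Pi$ project onto $V$. Let $\Gamma$ be the inverse of $G_A$ on $V^\perp$ and zero on $V$. Then

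$$E\dim V\le(1-q/2)t,\qquad \lambda^2E\operatorname{tr}\Gamma^2\le t. \tag{12}$$

Applying (4) to $\Pi X$ and to $\Pi X'$ gives $E\|\Pi u\|^2\le Ct$.

*An approximation that carries little information.* Let $g$ be a fresh standard Gaussian vector in $V$, and set $v=\Pi u+\lambda^{-1/2}g$. Then $E\|v\|^2\le Ct$. Given both copies and $A$, the divergence of the law of $v$ from the standard Gaussian on $V$ is at most $\frac d2(\dim V\log\lambda+\|\Pi u\|^2)$. Hence Lemma 1 and (12) give

$$I(W;A,v\mid K)\le(1-q/2)\,d\,t\log(1/\rho)+Ct. \tag{13}$$

*Accuracy of the approximation.* By (6),

$$v-u=\lambda^{-1/2}g+\Gamma F_A^*Z-\Gamma F_A^*Z'. \tag{14}$$

Let $\phi_A(z)$ be the Euclidean distance from $\sqrt\lambda\,\Gamma F_A^*z$ to the unit $\ell_\infty$ ball. It is $1$-Lipschitz in $z$. For a standard Gaussian $z$ independent of $A$, the inequality $(|x|-1)_+^2\le|x|^4$ gives

$$E\phi_A(z)^2\le3\lambda^2E\operatorname{tr}\Gamma^2\le3t .$$

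Talagrand's inequality [14] states that any law can be coupled with the standard Gaussian at a mean squared distance of at most twice its divergence from that Gaussian. Apply it to the law of $Z$ given $A$. Since $I(Z;A)\le I(Z;A\mid K)\le t\log(1/q)$, we obtain

$$E\phi_A(Z)^2\le6t+4t\log(1/q),$$

and the same holds for $Z'$.

If $|v_j-u_j|>\rho$, then one of the three terms in (14) exceeds $\rho/3$ in modulus at coordinate $j$. The expected number of such $j$ is at most

$$\frac{9t}{\kappa^2}+\frac{2\,(6+4\log(1/q))\,t}{(\kappa/3-1)^2}.$$

Fix $\kappa$ so that this is at most $qt/4$. Since $u_S=X_S$, the count

$$N=\#\{j\in K:|X_j-v_j|\le\rho\}$$

satisfies $EN\ge(1-q/4)t$.

*The contradiction.* The probability that $|\xi_j-z|\le\rho$ is at most $4b\rho^d$, and it vanishes for $|z|<a/2$. It is therefore at most $16ba^{-2}\rho^d|z|^2$. For fixed $v$, it follows that

$$E[\rho^{-dN}\mid K]\le\exp(16ba^{-2}\|v\|^2).$$

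By (3) and (13),

$$(1-q/4)\,d\,t\log(1/\rho)\le(1-q/2)\,d\,t\log(1/\rho)+Ct .$$

This fails for a sufficiently small $\rho=\rho(q,b,a)$. For that $\rho$, (11) is false, so

$$t\le Cn\Delta_2. \tag{15}$$

Since $\Delta_2\le\Delta_1$, (6) and (9) prove (ii). ∎

### D. Proof of (iii)

Small real amplitudes are too frequent for the previous arguments. We replace $X$ by a least-squares version, and we also use the randomness of $K$ inside $A$. As before, we may assume $t\ge n\Delta_1$.

Let $\Gamma_K$ invert $G_K$ on the eigenvalues that are at least $1$, and vanish on the others. Set $U=X+\Gamma_KF_K^*Z$, padded with zeros outside $K$. Define $U'$ in the same way from the second copy, and let $w=U-U'$. Given $(K,Z)$, the entries $U_j$ with $j\in K$ are independent and have density at most $b$.

We have $E\|U-X\|^2\le2n\Delta_1$, so (9) gives $E\|w\|^2\le Ct$. If $\Pi$ projects onto the range of $F_{K\cup K'}$, then

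$$FU=\Pi Y-(\Pi-F_K\Gamma_KF_K^*)Z .$$

The first term is common to both copies. The matrix in the second term is a projection determined by $(K,T)$, of rank at most $|T|+2\operatorname{tr}\Sigma_K$. By (4), $E\|Fw\|^2\le CtL$. Therefore

$$E\,w^*(I+G_A/L)w\le Ct. \tag{16}$$

Let $\lambda=\kappa' nL/t$, where $\kappa'\ge1$ will be large. Constants are independent of $\kappa'$ until the last step. Suppose that

$$\lambda Ln\Delta_1\le t. \tag{17}$$

*An approximation that carries little information.* Put $B=(\lambda I+G_A/L)^{-1}$ and $v=w+B^{1/2}g$, where $g$ is a fresh standard Gaussian vector in $\mathbb R^A$. Let $\mathbb P$ be the law of $(K,W,A,v)$.

Define a reference law $\mathbb Q$ as follows. The pair $(K,W)$ keeps its law, $A=K\cup R$, and given these variables $v$ is centered Gaussian with covariance $(I+G_A/L)^{-1}$.

Given both copies, drawing $A$ costs divergence $|T|\log(1/q)$, as in Lemma 1. Drawing $v$ then costs at most

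$$\tfrac12\operatorname{tr}\psi(G_A)+\tfrac12w^*(I+G_A/L)w,\qquad \psi(x)=\log\frac{\lambda+x/L}{1+x/L}\le\frac{\lambda L}{1+x}.$$

Data processing, (7), (16) and (17) give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\tfrac12(1-q)\,t\log\lambda+Ct. \tag{18}$$

*Exceptional coordinates.* Set $\rho_j=\sqrt{\kappa LB_{jj}}$ and $\rho=\sqrt{\kappa L/\lambda}$, so that $\rho_j\le\rho$. Call $j\in A$ *bad* if $|v_j-w_j|>\rho_j$. The expected number of bad indices is at most $2ne^{-\kappa L/2}$. Fix $\kappa=\kappa(q)\ge2$ so that this is at most $qt/8$.

By (7) and (17), $E\operatorname{tr}B\le Ln\Delta_1+t/\lambda\le2t/\lambda$. Cauchy–Schwarz then gives

$$E\sum_{j\in A}\rho_j\le t\sqrt{2\kappa/\kappa'} .$$

Call $j\in K$ *small* if $|U_j|\le2\rho_j$, and let $N_0$ count the small indices. For $\beta_0>1$, (3) with $\Theta=A$ gives

$$EN_0\cdot\log\beta_0\le4b\beta_0\,E\sum_{j\in A}\rho_j+t\log(1/q).$$

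Choosing $\beta_0$ large and then $\kappa'$ large makes $EN_0\le qt/8$.

Now define

$$J=\{j\in A:|v_j|>\rho_j\},\qquad N=\#\{j\in J\cap K:|U_j-v_j|\le\rho\}.$$

Since $w_S=U_S$, every index in $S$ that is neither bad nor small is counted by $N$. Every index in $J\setminus K$ is bad or belongs to $T$. Hence

$$EN\ge(1-q/4)t,\qquad E|J\setminus K|\le2t. \tag{19}$$

*The contradiction.* Under $\mathbb Q$, given $(A,v)$, the indices of $A$ lie outside $K$ independently with probability $\alpha=1-p/p'>0$. Let $\beta=\alpha/(4b\rho)$, which exceeds $1$ for large $\kappa'$. Averaging first over the amplitudes and then over $K$ gives

$$E_{\mathbb Q}\big[\beta^N2^{-|J\setminus K|}\mid A,v\big]\le\big((1-\alpha)(1+2b\rho\beta)+\alpha/2\big)^{|J|}\le1 .$$

The Donsker–Varadhan inequality, (18) and (19) now yield

$$(1-q/4)\log(\lambda/L)\le(1-q)\log\lambda+C,$$

so $\frac{3q}{4}\log\lambda\le\log L+C$. But $\log\lambda\ge\log\kappa'+L-1$. For a sufficiently large $\kappa'=\kappa'(q,b,p)$, these two inequalities are incompatible for every $L\ge1$.

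Thus (17) is false, and $(t/n)^2<\kappa'L^2\Delta_1$. Since $L\le\log(e/\Delta_1)$, (6) and (9) prove (iii). ∎

## II. Application of the derived bounds

Let $F_n$ be any sequence of matrices with $n\to\infty$ columns. Throughout this section $F=F_n/\sigma$, the set $K$ is Bernoulli($p$) with $0<p<1$, and the amplitude law is fixed and satisfies (b).

Denote by $\bar D(p,\sigma)$, $\bar P_e(p,\sigma)$ and $\bar\Delta(p,\sigma)$ the upper limits in $n$ of $D$, $P_e$ and $\Delta_1(0)$. The erasure threshold is

$$p^*=\sup\{p:\bar\Delta(p,\sigma)\to0\text{ as }\sigma\to0\},$$

with $p^*=0$ if this set is empty.

**Corollary 1.** *If $p<p^*$, then $\bar D$ and $\bar P_e$ tend to zero as $\sigma\to0$. If $p>p^*$, then $\bar D$ does not tend to zero. For complex Gaussian amplitudes, the decay exponents also agree for all but countably many $p$:*

$$\liminf_{\sigma\to0}\frac{\log\bar D(p,\sigma)}{\log\sigma^2}=\liminf_{\sigma\to0}\frac{\log\bar\Delta(p,\sigma)}{\log\sigma^2}.$$

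We say that the subsets have limiting spectrum $\mu_p$ if

$$\frac1nE\operatorname{tr}\psi\big((F_n)_K^*(F_n)_K\big)\to\int\psi\,d\mu_p$$

for every bounded continuous $\psi$. The measure $\mu_p$ has mass $p$. When the norms $\|F_n\|$ are bounded, it is determined by the limits of the moments $\frac1nE\operatorname{tr}(PF_n^*F_nP)^k$ studied in [3].

**Theorem 2.** *Assume that the amplitudes are also bounded away from zero. Suppose that $\mu_p$ and $\mu_{p'}$ exist for some $p'\in(p,1)$, and that $\int x^{-1}d\mu_{p'}<\infty$. Then $\bar P_e=o(\sigma^2)$, and*

$$\lim_{\sigma\to0}\liminf_{n\to\infty}\frac D{\sigma^2}=\lim_{\sigma\to0}\limsup_{n\to\infty}\frac D{\sigma^2}=\int\frac{d\mu_p(x)}x. \tag{20}$$

The right side of (20) is the noise amplification under erasures. No spectral gap and no bound on $\|F_n\|$ is assumed.

As an illustration, take unit-norm ETFs with $m/n\to\gamma\in(0,1)$. By [4, Theorem 1.9], the spectrum of $\frac mnPF_n^*F_nP$ converges in probability to the MANOVA law. This law has an atom of mass $1-\min(p,\gamma)$ at $0$, an atom of mass $\max(p+\gamma-1,0)$ at $1$, and density

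$$\frac{\sqrt{(r_+-y)(y-r_-)}}{2\pi y(1-y)}\quad\text{on }[r_-,r_+],\qquad r_\pm=\Big(\sqrt{\gamma(1-p)}\pm\sqrt{p(1-\gamma)}\Big)^2 .$$

Hence $p^*=\gamma$. For $p<\gamma$, writing $1/y=1+(1-y)/y$ evaluates (20) as

$$\gamma\left(p+\frac{(\sqrt{r_+}-\sqrt{r_-})^2}{4\sqrt{r_+r_-}}\right)=\frac{p(1-p)}{1-p/\gamma}.$$

Corollary 1 applies equally to frames whose subsets do not follow this law, such as low-pass DFT codes and sparse parity-check matrices.

Both proofs need a lower bound on $D$ for non-Gaussian amplitudes. Let $h$ denote differential entropy, and put $\omega(s)=h(\xi_1+\sqrt s\,Z_1)-h(\xi_1)$. This function is nonnegative and non-decreasing. It tends to $0$ with $s$, because second moments converge and the divergence from a Gaussian is weakly lower semicontinuous.

**Lemma 2.** *In model (1), for every $F$ and every $z>0$,*

$$D\ge\frac1nE\operatorname{tr}(zI+G_K)^{-1}-\frac{2\omega(1/z)}z .$$

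*Proof.* Give the decoder $K$ and an extra observation of $\sqrt z\,X_K$ in independent standard Gaussian noise. This can only decrease the error. A sufficient statistic is then $X_K+\eta$, where $\eta$ is independent Gaussian noise with covariance $Q=(zI+G_K)^{-1}\preceq I/z$.

The optimal error covariance is at most $Q$, so it equals $Q^{1/2}BQ^{1/2}$ for some $0\preceq B\preceq I$. Subadditivity of entropy gives

$$h(X_K\mid X_K+\eta)=h(X_K)+h(\eta)-h(X_K+\eta)\ge h(\eta)-|K|\,\omega(1/z).$$

The Gaussian law maximizes entropy for a given covariance, so the left side is at most $h(\eta)+\frac d2\log\det B$. Therefore

$$\operatorname{tr}(I-B)\le-\log\det B\le2n\,\omega(1/z).$$

The error is $\operatorname{tr}Q-\operatorname{tr}Q(I-B)\ge\operatorname{tr}Q-2n\,\omega(1/z)/z$. Average over $K$. ∎

*Proof of Corollary 1.* By (5), $\bar\Delta$ is non-decreasing in $p$. If $p<p^*$, choose $q$ so that $p'<p^*$, and apply Theorem 1(i) or (iii).

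Conversely, for $z\ge1$ Lemma 2 gives $\bar\Delta\le z\bar D+2\omega(1/z)$. Letting $\sigma\to0$ and then $z\to\infty$ shows that $\bar D\to0$ forces $\bar\Delta\to0$.

For complex Gaussian amplitudes and any $p'\in(p,1)$,

$$\bar\Delta(p,\sigma)\le\bar D(p,\sigma)\le C\,\bar\Delta(p',\sigma)\log\frac{e}{\bar\Delta(p',\sigma)} .$$

The two exponents therefore agree wherever the erasure exponent is right-continuous in $p$. That exponent is monotone, so it has at most countably many discontinuities. ∎

*Proof of Theorem 2.* For the lower bound, use Lemma 2 with $z=z_0/\sigma^2$. It gives

$$\liminf_n\frac D{\sigma^2}\ge\int\frac{d\mu_p(x)}{z_0+x}-\frac{2\omega(\sigma^2/z_0)}{z_0}.$$

Let $\sigma\to0$ and then $z_0\to0$.

For the upper bound, choose $q$ so that $p'=p+q-pq$. By (15) and dominated convergence,

$$\limsup_n\frac t{n\sigma^2}\le C\int\frac{\sigma^2}{(\sigma^2+x)^2}\,d\mu_{p'}(x)\to0\quad\text{as }\sigma\to0. \tag{21}$$

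Together with (6), this proves the claim about $\bar P_e$.

The quantity $t$ does not depend on $q$. We may thus rebuild $A$ with a smaller parameter $q_0\in(0,q)$. In the notation of (8), $M_AM_K^*=\Sigma_K$, so

$$(M_A-M_K)(M_A-M_K)^*=\Sigma_A-\Sigma_K\preceq I .$$

By (4) and Lemma 1,

$$\frac1nE\|\hat X_A-\hat X_K\|^2\le\varepsilon:=2b\Big(\Delta_1(q_0)-\Delta_1(0)+\frac tn\log\frac e{q_0}\Big).$$

The same bound holds with $K'$ in place of $K$. Since $\hat X_{K'}$ is a randomized estimate based on $Y$ alone, the triangle inequality gives

$$\sqrt D\le\sqrt{\Delta_1(0)}+2\sqrt\varepsilon. \tag{22}$$

For $s>0$, split $\psi(x)=1/(1+x)$ into $\min(\psi,s\sigma^2)$ and $(\psi-s\sigma^2)_+$. By (5), each added index increases the trace of the first part by at most $s\sigma^2$. Again by (5), the expected trace of the second part at $q_0$ is at most its value at $q$. Therefore

$$\limsup_n\frac{\Delta_1(q_0)-\Delta_1(0)}{\sigma^2}\le q_0s+\int\Big(\frac1x-s\Big)_+d\mu_{p'}(x). \tag{23}$$

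Finally,

$$\lim_n\frac{\Delta_1(0)}{\sigma^2}=\int\frac{d\mu_p(x)}{\sigma^2+x}\le\int\frac{d\mu_p(x)}x .$$

Insert (21) and (23) into (22), and let $n\to\infty$, $\sigma\to0$, $q_0\to0$ and $s\to\infty$, in this order. This gives the upper bound in (20). ∎

## References

[1] M. Haikin, R. Zamir, and M. Gavish, "Random subsets of structured deterministic frames have MANOVA spectra," *Proc. Natl. Acad. Sci. USA*, 2017.

[2] M. Magsino, D. G. Mixon, and H. Parshall, "Kesten–McKay law for random subensembles of Paley equiangular tight frames," arXiv:1905.04360.

[3] M. Haikin and R. Zamir, "Moments of subsets of general equiangular tight frames," arXiv preprint, July 2021.

[4] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv:2301.09543.

[5] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

[6] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

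[7] A. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, 2013.

[8] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[9] A. Rudra and S. Uurtamo, "Two theorems on list decoding," in *Proc. APPROX/RANDOM*, 2010.

[10] J. Hązła, A. Samorodnitsky, and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," in *Proc. STOC*, 2021.

[11] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, 2021.

[12] A. Rao, "Coding for sunflowers," *Discrete Analysis*, 2020.

[13] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.
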